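# Geometry of the Loss Landscape Beyond Permutation Symmetry: Irreducible Critical Points and Spurious Valleys at Every Large Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Şimşek et al. (2021) counted the critical points that an overparameterized network inherits from networks too narrow to fit the target. They found that global minima outnumber these at large width, and asked whether other critical points exist. We show that new ones appear at every large width, for one fixed teacher and one fixed input distribution. For Gaussian inputs in high dimension and the standard orthonormal or random teacher, we construct critical points from which no neuron can be removed. They reverse the count: at width $m$, critical subspaces outnumber global minima subspaces by a factor of at least $(\log m)^{(1-o(1))m}$. New critical points can also trap gradient flow. For tanh, sigmoid, softplus and SiLU, an open and dense set of multi-index teachers has bounded spurious valleys at every large width under Gaussian inputs. For tanh and erf in dimension at least four, every nonzero teacher has such valleys under some smooth input density. We also identify the activations, among them erf, for which Gaussian inputs confine critical points to the span of the teacher. For erf and collinear teachers, the original enumeration is complete.

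## 1. Introduction

A student network that is much wider than its teacher is usually easy to train. A natural explanation is that the loss landscape becomes simple once the student has enough neurons. Şimşek et al. (2021) gave this idea a quantitative form. Duplicating neurons turns each critical point of a narrow network into affine subspaces of critical points of a wide one. For a teacher of width $r^*$, the subspaces coming from widths $r<r^*$ become negligible in number, compared with the subspaces of global minima, as the student width $m$ grows.

That comparison describes the whole landscape only if no further critical points arise. The authors left this question open. It bears on a basic problem in the field: *given a teacher and an input distribution, is there a width beyond which the landscape has no traps?*

We show that further critical points do arise, and that in general no such width exists. The cause is a second symmetry, rotation of the input directions that the teacher ignores. A student can lower its loss by spreading neurons over a sphere in those directions. Finitely many neurons never fill the sphere, so every added neuron is used and none becomes redundant.

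### 1.1 Main Contributions

1. For Gaussian inputs and the standard teacher, we construct irreducible critical points at every large width. At prime widths there are at least $e^{c\min(d,m)}$ inequivalent ones, where $d$ is the input dimension (Theorem 4.1).
2. For Gaussian inputs and common smooth activations, spurious valleys at every large width are generic among teachers that ignore at least two input directions. A teacher with six neurons in dimension three suffices (Theorem 4.2).
3. We characterize the activations for which the mechanism is absent. For erf and collinear teachers, every non-global critical point comes from a width below $r^*$ (Theorem 4.3).
4. When the new critical points are included, critical subspaces dominate global minima subspaces in the vastly overparameterized regime (Corollary 4.4).
5. For tanh and erf, every nonzero teacher, even a single neuron, has spurious valleys at every large width under a suitable input density (Theorem 5.1).

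### 1.2 Related Work

Fukumizu and Amari (2000) showed that duplicating a neuron can produce local minima. Ding et al. (2022) obtained suboptimal local minima of wide smooth networks on finite data, and Ding et al. (2026) studied the plateaus created by duplication. For ReLU and Gaussian inputs, Safran and Shamir (2018) certified spurious minima, and Safran et al. (2021) and Arjevani and Field (2022) showed how extra neurons remove some of them. Zimmermann et al. (2026) gave a ReLU local minimum that persists at all widths through coinciding neurons. In their planar setting, critical points with positive output weights have at most $2r^*$ distinct directions. Minima with duplicated neurons lie on unbounded sets of constant loss. Our valleys are bounded and contain no redundant neuron.

On a finite dataset, spurious valleys disappear, under standard assumptions, once the width reaches the sample size (Nguyen, 2019; Venturi et al., 2019). The closest negative result is due to Venturi et al. (2019), who construct valleys for each width using a data distribution that depends on that width. We fix the distribution and a finite teacher first, and then let the width grow.

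We use several existing ideas. Trapping a network by the signs of its output weights appears in Venturi et al. (2019). The convex formulation over measures is standard (Bach, 2017; Chizat and Bach, 2018). Finding critical points in fixed subspaces is the principle of Palais (1979), which Arjevani and Field applied to networks. Neurons that average several teacher neurons were analyzed by Şimşek et al. (2023). Mousavi-Hosseini et al. (2023) used Gaussian integration by parts to confine weights to the teacher's span under weight decay. Counting double zeros is classical in nonlinear approximation (Braess, 1986).

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, where $\mu$ is the input distribution. $Z$ is a standard normal variable. For a subspace $U\subset\mathbb R^d$, $x_U$ is the projection of $x$ on $U$, and $O(U^\perp)$ is the group of orthogonal maps that fix $U$ pointwise.

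## 2. Teacher–Student Losses

Throughout, the activation $\sigma$ is real analytic and not a polynomial, and each of its derivatives of order at least one is bounded. The distribution $\mu$ is either the standard Gaussian or has a smooth, compactly supported density. Analytic functions that agree in $L^2(\mu)$ therefore agree everywhere.

As in Şimşek et al. (2021), a network of width $m$ is
$$f(x|\theta)=\sum_{i=1}^m a_i\varphi_{w_i}(x),\qquad \varphi_w(x)=\sigma(w\cdot x).$$
The teacher $f^*$ is a finite network of minimal width $r^*$, and the loss is $L^m(\theta)=\|f(\cdot|\theta)-f^*\|^2$. For any function $f$, put $g_f(w)=\langle f-f^*,\varphi_w\rangle$. Then
$$\partial_{a_i}L^m=2g_f(w_i),\qquad \nabla_{w_i}L^m=2a_i\nabla g_f(w_i).\tag{1}$$

**Definition 2.1.** A point $\theta$ is ***irreducible*** if $a_i\ne0$ and $w_i\neq0$ for all $i$, and $w_i\ne\pm w_j$ for all $i\ne j$.

This is slightly stronger than the original definition, so that it also accounts for the sign symmetry of tanh.

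**Definition 2.2.** A ***spurious valley*** is a bounded connected component of a sublevel set $\{L^m<c\}$ on which $\inf L^m>0$. The pair $(f^*,\mu)$ has ***persistent valleys*** if there are $m_0$ and $\ell>0$ such that, for every $m\ge m_0$, $L^m$ has a spurious valley consisting of irreducible points of loss at least $\ell$.

A spurious valley contains a local minimum, and gradient flow cannot leave it. Under any initialization with a positive density, gradient flow then fails with positive probability.

**Lemma 2.1.** *(a) The function computed at an irreducible point cannot be computed with fewer neurons. In particular, its neurons are linearly independent.*

*(b) If $\dim U^\perp\ge2$, a finite network that is invariant under $O(U^\perp)$ is a function of $x_U$ alone.*

Two classes of activations will matter.

**Definition 2.3.** $\sigma$ is of ***Hermite type*** if $\sigma''(y)=A\sigma(y)+By\,\sigma'(y)$ for some constants $A,B$.

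Examples are erf, $\sin y$ and $e^{-y^2}$. Tanh, sigmoid, softplus, SiLU and GELU are not of Hermite type.

**Assumption A.** *The derivative $\sigma'$ extends to a meromorphic function on $\mathbb C$ with infinitely many poles. Each of the even and odd parts of $\sigma$ either is affine or has all but finitely many Taylor coefficients of its parity nonzero.*

All odd Taylor coefficients of tanh are nonzero. Hence Assumption A holds for tanh, sigmoid, softplus and SiLU. It also holds for the activations $\sigma_{\alpha,\gamma}(y)=\mathrm{softplus}(y)+\alpha\,\mathrm{sigmoid}(\gamma y)$, $\alpha,\gamma>0$, of Şimşek et al. (2021).

Averaging a neuron over Gaussian directions smooths its activation. We write $\psi_s(y)=\mathbb E\,\sigma(y+\sqrt sZ)$. For $s>0$ this function is entire, and $\partial_s\psi_s=\psi_s''/2$.

**Lemma 2.2.** *Let $s>0$. (a) If $\sigma$ is not of Hermite type, then $\psi_s$, $y\psi_s'$ and $\psi_s''$ are linearly independent. (b) Under Assumption A, $\psi_s$ satisfies no nontrivial homogeneous linear differential equation with polynomial coefficients.*

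## 3. Foundations: Valleys from Infinite-Width Minima

Let $B\subset\mathbb R^d$ be compact with $B\cap(-B)=\emptyset$, and let $e:B\to\{\pm1\}$ be continuous. Infinitely wide networks with weights in $B$ and output signs $e$ form the convex cone
$$\mathcal C=\Big\{\int_B e(w)\varphi_w\,d\nu(w):\ \nu\text{ a finite positive measure}\Big\}.$$

**Theorem 3.1.** *Suppose that*

*(i) $\|\int e\,\varphi_w\,d\nu\|\ge c\,\nu(B)$ for some $c>0$ and all $\nu\geq 0$.*

*Then $\mathcal C$ is closed. Let $f_\infty$ be the projection of $f^*$ on $\mathcal C$, and suppose also that*

*(ii) $e\,g_{f_\infty}>0$ on $\partial B$;*

*(iii) $f_\infty$ is not a finite network.*

*Then $(f^*,\mu)$ has persistent valleys.*

We apply this theorem to spheres of neurons. Let $\dim U^\perp\ge2$ and $u_0\in U$. Put
$$\mathcal O=\{u_0+v:\ v\in U^\perp,\ |v|=1\},$$
and let $\Phi$ be the uniform average of $\varphi_w$ over $w\in\mathcal O$.

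**Corollary 3.2.** *Let $u_0,w_1,\dots,w_k\in U$ be nonzero and distinct up to sign, with $k\geq0$. Let*
$$f_\infty=a_0\Phi+\sum_{j=1}^ka_j\varphi_{w_j},\qquad a_0,\dots,a_k\ne0 .$$
*Suppose that $g_{f_\infty}$ vanishes on $\mathcal Z=\mathcal O\cup\{w_1,\dots,w_k\}$. Suppose also that, outside $\mathcal Z$, we have $a_0g_{f_\infty}>0$ near $\mathcal O$ and $a_jg_{f_\infty}>0$ near $w_j$.*

*Let $B$ be the closed $\eta$-neighborhood of $\mathcal Z$, and let $e$ be the sign of the corresponding coefficient. For small $\eta$, the hypotheses of Theorem 3.1 hold, and the projection is $f_\infty$.*

By symmetry, the hypothesis will reduce to prescribing finitely many derivatives of $g_{f_\infty}$. We prescribe them through the teacher in Section 4.2 and through the input density in Section 5.

## 4. Overparameterized Landscapes with Gaussian Inputs

In this section $\mu=\mathcal N(0,I_d)$.

### 4.1 Irreducible critical points

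The standard teacher has unit output weights and orthonormal or random incoming weights. We use the condition
$$\operatorname{Var}\sigma'(Z)<r^2\,\big(\mathbb E\,\sigma'(Z)\big)^2.\tag{2}$$

**Theorem 4.1.** *Let $r\ge2$. Suppose that $\sigma$ satisfies (2) and is not of Hermite type. There are $c,\eta>0$ and $d_0,m_0$, depending only on $\sigma$ and $r$, with the following property. Let $d\ge d_0$, and let $f^*=\sum_{j=1}^r\varphi_{w_j^*}$ with $|w_i^*\cdot w_j^*-\delta_{ij}|\le\eta$ for all $i,j$.*

*(a) For every $m\ge m_0$, $L^m$ has an irreducible critical point of loss at least $c$. All its incoming weights lie outside the span of the $w_j^*$.*

*(b) If $m\geq m_0$ is prime, there are at least $e^{c\min(d,m)}$ such points, no two of which are related by a permutation of neurons combined with an orthogonal map.*

Independent weights $w_j^*\sim\mathcal N(0,I_d/d)$ satisfy the hypothesis with probability tending to one as $d\to\infty$.

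**Remark 4.1.** Condition (2) holds for large $r$ whenever $\mathbb E\sigma'(Z)\ne0$. It holds for all $r\ge2$ in the usual cases. For tanh, sigmoid and $\sigma_{1,4}$, we have $0<\sigma'<5\,\mathbb E\sigma'(Z)$. For softplus, SiLU and GELU, we have $\mathbb E\sigma'(Z)=\frac12$ and $|\sigma'-\frac12|<1$.

*Proof (Sketch).* Many neurons with a common component in the teacher's span, and nearly orthogonal components outside it, act as one neuron with activation $\psi_s$. The loss of this smoothed neuron has a strict local minimum at $s=1-1/r>0$. We lift that minimum to width $m$ along an orbit of a cyclic group. Appendix C gives the full proof. ∎

### 4.2 Spurious valleys

Let $\mathcal T_U$ be the set of finite networks, of any width, whose incoming weights lie in $U$. We give it the $L^2(\mu)$ topology.

**Theorem 4.2.** *Suppose that $\sigma$ satisfies Assumption A.*

*(a) If $1\le\dim U\le d-2$, the teachers with persistent valleys contain an open and dense subset of $\mathcal T_U$.*

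*(b) For every $d\ge3$, some teacher with at most six collinear neurons has persistent valleys.*

*(c) For $r\ge6$ and $d\ge r+3$, the teachers with persistent valleys contain a nonempty open subset of the parameter space of width $r$.*

Thus every teacher that ignores two input directions, including the orthonormal teacher, is arbitrarily close to one whose landscape has traps at all large widths.

### 4.3 The exceptional activations

**Theorem 4.3.** *(a) If $\sigma$ is of Hermite type, the incoming weights of every irreducible critical point lie in the span of the teacher's incoming weights.*

*(b) Let $\sigma=\operatorname{erf}$, and let the teacher's incoming weights be collinear. Every critical point of positive loss, at any width, reduces by merging and deleting neurons to the empty network or to an irreducible critical point of width less than $r^*$. For $m\ge r^*$ there is no spurious valley.*

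Theorems 4.1 and 4.3(a) give a dichotomy. Under (2), for the standard teacher in high dimension, irreducible critical points leave the teacher's span if and only if $\sigma$ is not of Hermite type. Theorems 4.2(b) and 4.3(b) show that tanh and erf behave in opposite ways on the same class of teachers.

### 4.4 Comparing the numbers of critical and global minima subspaces

We recall two counts from Şimşek et al. (2021, Theorem 3.1 and Proposition 4.3). The teacher expands into $T(r^*,m)$ affine subspaces of global minima. Here $T(r^*,m)$ counts the partitions of $m$ neurons into $r^*$ labeled blocks and any number of unlabeled blocks. An irreducible critical point of width $r$ expands into $G(r,m)$ critical subspaces, where $G(r,m)$ is the number of surjections from $m$ points onto $r$ points.

**Corollary 4.4.** *In the setting of Theorem 4.1, and for every pair with persistent valleys, the number of non-global symmetry-induced critical subspaces of $L^m$ is at least*
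$$(\log m)^{(1-o(1))m}\;T(r^*,m)\qquad\text{as }m\to\infty.$$

*Proof.* One irreducible critical point of width $m-1$ gives $G(m-1,m)=m!\,(m-1)/2$ subspaces. Adding a marker to each labeled block shows that $T(r^*,m)$ is at most the Bell number $B_{m+r^*}$. The claim follows from Stirling's formula and $\log B_n=n\log n-n\log\log n-n+o(n)$ (de Bruijn, 1958). ∎

The original comparison remains valid for the widths $r<r^*$ that it covers. The reversal comes from the larger widths.

## 5. Arbitrary Teachers

If the input density may be chosen, the teacher needs no invariance and no genericity.

**Theorem 5.1.** *Let $\sigma$ be odd, with $0<\sigma'(y)\le Ce^{-|y|/C}$ for some $C$. This includes tanh and erf. For $d\ge4$ and every teacher $f^*\neq0$, there is a smooth, compactly supported input density $\mu$ such that $(f^*,\mu)$ has persistent valleys.*

In particular, noiseless labels from a single tanh neuron can give a landscape with traps at all large widths.

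## 6. Conclusion & Discussion

Permutation symmetry does not account for all critical points of an overparameterized network. New irreducible ones appear at every large width, already for the standard teacher with Gaussian inputs. For generic multi-index teachers some of them lie in spurious valleys. A general explanation of the success of wide networks must therefore use the initialization or the dynamics.

Our results are consistent with that success. The depth we guarantee for a valley tends to zero with the width, and we prove no width-independent lower bound on the probability of entering it. Density in Theorem 4.2(a) allows the teacher's width to increase, and the loss in the resulting valleys may be small. Like the original work, we treat networks without biases.

It remains open whether the orthonormal teacher itself has persistent valleys. It is also open whether, for erf with Gaussian inputs and a non-collinear teacher, the width of irreducible critical points is bounded.

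## References

- Arjevani, Y. and Field, M. Annihilation of spurious minima in two-layer ReLU networks. *NeurIPS*, 2022.
- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Braess, D. *Nonlinear Approximation Theory*. Springer, 1986.
- Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- de Bruijn, N. G. *Asymptotic Methods in Analysis*. North-Holland, 1958.
- Ding, T., Li, D., and Sun, R. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.
- Ding, T., Li, D., and Sun, R. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
- Fukumizu, K. and Amari, S. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
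- Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., and Erdogdu, M. A. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.
- Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.
- Palais, R. S. The principle of symmetric criticality. *Communications in Mathematical Physics*, 1979.
- Pólya, G. and Szegő, G. *Problems and Theorems in Analysis II*, Part V. Springer, 1976.
- Safran, I. and Shamir, O. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- Safran, I., Yehudai, G., and Shamir, O. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.
- Şimşek, B., Ged, F., Jacot, A., Spadaro, F., Hongler, C., Gerstner, W., and Brea, J. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. *ICML*, 2021.
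- Şimşek, B., Bendjeddou, A., Gerstner, W., and Brea, J. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.
- Turner, J. Point-symmetric graphs with a prime number of points. *Journal of Combinatorial Theory*, 1967.
- Venturi, L., Bandeira, A. S., and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- Williams, C. K. I. Computing with infinite networks. *NeurIPS 9*, 1997.
- Zimmermann, J. P., Balakin, A., Grillo, M., and Loho, G. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

# Appendix

The proofs follow the order of the statements:

- Section A proves Lemmas 2.1 and 2.2.
- Section B proves Theorem 3.1 and Corollary 3.2.
- Sections C, D and E prove Theorems 4.1, 4.2 and 4.3.
- Section F proves Theorem 5.1.

## A. Properties of Finite Networks

**Proof of Lemma 2.1.** (a) Choose an infinite set $K$ of positive integers of one parity with $\sigma^{(k)}(0)\ne0$ for $k\in K$. An identity $\sum_ic_i\varphi_{w_i}=0$ gives
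$$\sum_ic_i(w_i\cdot x)^k=0\qquad(k\in K).$$
Discard zero weights and merge weights that agree up to sign. The merged coefficients do not depend on $k\in K$. Choose $x$ so that the remaining numbers $|w_i\cdot x|$ are distinct and nonzero. Letting $k\to\infty$ shows, from the largest downward, that all merged coefficients vanish.

Apply this to the difference of an irreducible network and a narrower one. Some neuron of the first has no partner, so the difference is not zero. The argument uses only that $\sigma$ is analytic and not a polynomial, so it also applies to $\sigma'$.

(b) Remove the neurons with weights in $U$. The remaining network $h$, with weights $w_1,\dots,w_n\notin U$, is still invariant. Since $\dim U^\perp\ge2$, a generic rotation $Q\in O(U^\perp)$ makes no $Qw_i$ parallel to any $w_j$.

The degree-$k$ Taylor term of $h$ lies in the span of the $(w_i\cdot x)^k$, and also in the span of the $(Qw_i\cdot x)^k$. For $k\ge2n$, the $k$-th powers of at most $2n$ pairwise non-proportional linear forms are independent. So this term vanishes, and $h$ is a polynomial. It grows at most linearly, so it is affine. By invariance it depends only on $x_U$. ∎

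**Proof of Lemma 2.2.** Let $H$ be convolution with $\mathcal N(0,s)$. It is injective on continuous functions of polynomial growth. Gaussian integration by parts gives
$$\partial H=H\partial,\qquad yH=H(y-s\partial).$$
So $P(y,\partial)\psi_s=0$ implies $P(y-s\partial,\partial)\sigma=0$. The substitution is invertible, so it takes nonzero operators to nonzero operators.

(a) The substitution preserves the span of $1$, $y\partial$ and $\partial^2$. Consider a nontrivial relation among $\sigma$, $y\sigma'$ and $\sigma''$. If it involves $\sigma''$, then $\sigma$ is of Hermite type. Otherwise $\sigma$ is a monomial, which is excluded.

(b) A solution of a linear equation with polynomial coefficients can be singular only at the zeros of the leading coefficient. But $\sigma'$ has infinitely many poles. ∎

## B. From Infinite Width to Finite Width

**Proof of Theorem 3.1.** By (i), bounded subsets of $\mathcal C$ come from measures of bounded mass. Weak compactness then shows that $\mathcal C$ is closed. The projection $f_\infty$ is the unique $f\in\mathcal C$ such that
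$$\langle f-f^*,f\rangle=0\qquad\text{and}\qquad e\,g_f\ge0\ \text{ on }B.\tag{3}$$
Put $\ell_\infty=\|f_\infty-f^*\|^2$. It is positive by (iii). Define
$$P_m=\{\theta:\ w_i\in B,\ e(w_i)a_i\ge0\ \text{for all } i\},\qquad \ell_m=\min_{P_m}L^m .$$
The minimum exists because (i) makes $L^m$ coercive on $P_m$. Let $f_m$ be the function computed at any minimizer. Varying $a_i$ shows that $g_{f_m}(w_i)=0$ whenever $a_i\ne0$. In particular, $\langle f_m-f^*,f_m\rangle=0$.

*Every neuron is used.* By (iii), $f_{m-1}\ne f_\infty$. So by (3), $e\,g_{f_{m-1}}<0$ somewhere in $B$. Adding a neuron there with a small output weight lowers the loss, and thus $\ell_m<\ell_{m-1}$.

Since $B\cap(-B)=\emptyset$, a reducible point of $P_m$ has some $a_i=0$ or some $w_i=w_j$. It computes the same function as a point of $P_{m-1}$, so it is not a minimizer.

*No neuron touches $\partial B$.* Finitely supported measures are weakly dense, so $\ell_m\to\ell_\infty$. The projection inequality gives
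$$\|f_m-f_\infty\|^2\le\ell_m-\ell_\infty .$$
Hence $g_{f_m}\to g_{f_\infty}$ uniformly on $B$, for every choice of minimizers. By (ii), $g_{f_m}$ has no zero on $\partial B$ when $m$ is large. So no minimizer has a weight on $\partial B$.

*The valley.* For such $m$, let $A_m$ be the union of $\partial P_m$ and the reducible points of $P_m$. This set is closed and contains no minimizer. By coercivity, $c_m=\min_{A_m}L^m>\ell_m$.

The set $P_m\cap\{L^m<c_m\}$ is nonempty and bounded. It avoids $\partial P_m$, so it is both open and closed in $\{L^m<c_m\}$. Each of its components is a spurious valley of irreducible points with loss at least $\ell_\infty$. ∎

**Proof of Corollary 3.2.** For small $\eta$, the neighborhoods of $\mathcal O,w_1,\dots,w_k$ are disjoint and $B\cap(-B)=\emptyset$.

Suppose that (i) fails for arbitrarily small $\eta$. Weak compactness gives a probability measure $\nu$ on $\mathcal Z$ with $\int e\,\varphi_w\,d\nu=0$. By analyticity this identity holds everywhere. On $U$ it reads
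$$\pm\nu(\mathcal O)\varphi_{u_0}+\sum_j\pm\nu(\{w_j\})\varphi_{w_j}=0,$$
which contradicts Lemma 2.1(a). So (i) holds for small $\eta$.

The assumptions on $g_{f_\infty}$ give (3) and (ii). For (iii), let $n\in U^\perp$ be a unit vector. Then
$$\partial_n^2\Phi(x)=\frac{\sigma''(u_0\cdot x)}{\dim U^\perp}\qquad(x\in U),\tag{4}$$
which is not identically zero. So $f_\infty$ is invariant under $O(U^\perp)$ and is not a function of $x_U$. By Lemma 2.1(b) it is not a finite network. ∎

## C. Irreducible Critical Points

**Proof of Theorem 4.1.** Let $V$ be the span of the teacher's weights. For small $\eta$, identify $V$ with $\mathbb R^r$ so that the weights are the columns of the square root of their Gram matrix. Define
$$\ell(a,u,s)=\|a\,\psi_s(u\cdot x)-f^*\|^2,\qquad u\in V,\ s>0 .$$
This function does not depend on $d$, and it depends continuously on the Gram matrix.

*Step 1: a strict local minimum with $s>0$.* Suppose first that the Gram matrix is the identity. Expand $\sigma=\sum_k\hat\sigma_kh_k$ in orthonormal Hermite polynomials. For a unit vector $\omega\in V$, the conditional expectation of $f^*$ given $\omega\cdot x=y$ is
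$$f^*_\omega(y)=\sum_k\hat\sigma_k\Big(\sum_{j=1}^r\omega_j^k\Big)h_k(y).$$
Write $u=\alpha\omega$ with $\alpha>0$, and put $q(\omega)=\sum_k\hat\sigma_k^2(\sum_j\omega_j^k)^2$. Then
$$\ell=\|f^*\|^2-q(\omega)+\mathbb E\big(a\psi_s(\alpha Z)-f^*_\omega(Z)\big)^2.\tag{5}$$

Let $\omega_0=r^{-1/2}(1,\dots,1)$. Along any unit-speed great circle through $\omega_0$,
$$\s\sum_j\omega_j(t)^k=r^{1-k/2}\big(1+\tfrac12k(k-2)t^2\big)+O(t^3).$$
The series for $q$ may be differentiated termwise near $\omega_0$, where all $|\omega_j|$ are bounded away from $1$. So $\omega_0$ is a critical point of $q$, and the coefficient of $t^2$ in $q(\omega(t))$ is
$$\sum_kk(k-2)r^{2-k}\hat\sigma_k^2\ \le\ -r\hat\sigma_1^2+\frac1r\sum_{k\ge3}k\hat\sigma_k^2\ <\ 0.$$
The first inequality uses $(k-2)r^{2-k}\le1/r$. The second is (2), because $\hat\sigma_1=\mathbb E\sigma'(Z)$ and $\sum_{k\ge2}k\hat\sigma_k^2=\operatorname{Var}\sigma'(Z)$. Thus $\omega_0$ is a strict local maximum of $q$.

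Direct conditioning gives $f^*_{\omega_0}(y)=r\,\psi_{1-1/r}(y/\sqrt r)$. So at $\omega=\omega_0$, the last term of (5) vanishes at
$$(a,\alpha,s)=(r,\ r^{-1/2},\ 1-1/r).$$
By Lemma 2.2(a), the map $(a,\alpha,s)\mapsto a\psi_s(\alpha\,\cdot)$ has injective derivative there. This zero is therefore isolated, and $\ell$ has a strict local minimum. Its value is
$$\|f^*\|^2-q(\omega_0)=\sum_{k\ge2}\hat\sigma_k^2\,(r-r^{2-k})>0 .$$

Choose a small closed ball $K$ around this point on which $a$, $|u|$ and $s$ are positive. There is $\delta>0$ such that, for small $\eta$ and all teachers in the statement,
$$\min_K\ell\ge\delta,\qquad \min_{\partial K}\ell\ge\min_K\ell+\delta.\tag{6}$$

*Step 2: cyclic networks.* Suppose that $2n\le d-r$ and $m\geq3$. Let $k_1,\dots,k_n$ be units modulo $m$ that are distinct up to sign. Write $V^\perp=\mathbb C^n\oplus W$. Let $Q$ multiply the $l$-th complex coordinate by $e^{2\pi ik_l/m}$ and fix $V\oplus W$.

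For $v\in\mathbb C^n$ and $(a,u,|v|^2)\in K$, consider the network
$$a_j=a/m,\qquad w_j=u+Q^jv,\qquad j\in\mathbb Z/m .$$
It is irreducible, because $u\neq0$ and the group acts freely on $\mathbb C^n\setminus\{0\}$. Put $s=|v|^2$. The conditional expectation of the network given $x_V$ is $a\psi_s(u\cdot x)$. Hence its loss is
$$\ell(a,u,s)+a^2N(u,v),\tag{7}$$
where $N$ is the expected conditional variance of $\frac1m\sum_j\varphi_{w_j}$ given $x_V$.

Let $b_k(u,s)$ be the mean square, over $x_V$, of the $k$-th Hermite coefficient of $z\mapsto\sigma(u\cdot x+\sqrt s\,z)$. Mehler's formula gives
$$N=\sum_{k\ge1}b_k\,\frac1m\sum_jc_j^k,$$
where
$$c_j=\sum_{l=1}^np_l\cos\frac{2\pi jk_l}{m},\qquad p_l=\frac{|v_l|^2}{s}.$$

The average of $c_j$ is zero, and the average of $c_j^2$ is $\frac12\sum_lp_l^2$. For $k\ge2$, the average of $c_j^k$ is nonnegative, since the Fourier coefficients of $j\mapsto c_j$ are nonnegative. It is at most the average of $c_j^2$, since $|c_j|\le1$.

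On $K$, the sum $\sum_kb_k$ is bounded, and $b_2=\frac{s^2}{2}\mathbb E\,\psi_s''(u\cdot x)^2$ is bounded away from zero. Therefore
$$C^{-1}\sum_lp_l^2\le N\le C\sum_lp_l^2,\tag{8}$$
with $C$ depending only on $\sigma$ and $r$.

*Step 3: criticality.* Minimize (7) over the compact set $\{(a,u,v):(a,u,|v|^2)\in K\}$. The choice $p_l=1/n$ gives $N\le C/n$. By (6), there is $n_0$ such that every minimizer is interior when $n\ge n_0$.

Let $f$ be the network at a minimizer. Both $f$ and $f^*$ are invariant under $Q$ and under the map that negates $W$. Hence so is $g_f$. Stationarity in $a$ gives $g_f(w_0)=0$. Stationarity in $(u,v)$ shows that $\nabla g_f(w_0)$ has no component in $V\oplus\mathbb C^n$. Its component in $W$ vanishes by invariance.

Applying powers of $Q$ gives $g_f(w_j)=0$ and $\nabla g_f(w_j)=0$ for all $j$. By (1), the point is critical for $L^m$, and its loss is at least $\delta$.

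The number of units modulo $m$ tends to infinity. So we may take $n=n_0$ whenever $d\ge r+2n_0$ and $m$ is large. This proves (a).

*Step 4: counting.* Let $m$ be prime. There are $M=(m-1)/2$ nonzero frequencies up to sign. Take $n=\lfloor\min(d-r,M)/2\rfloor$. Each $n$-element set of frequencies gives a critical point.

At that point, compare $v$ with a vector of the same norm having equal $p_l$. Minimality and (8) give $\sum_lp_l^2\le C^2/n$. So the set of frequencies with $p_l>0$, which we call the support, has at least $n/C^2$ elements.

A given support is contained in a fraction at most $(n/M)^{n/C^2}$ of the $n$-element sets. Hence at least $(M/n)^{n/C^2}$ different supports occur.

The Gram matrix of the $w_j$ is circulant, and its Fourier transform determines the support. Suppose that two such matrices differ by a permutation $\pi$. We use the Sylow argument for circulants of prime order (cf. Turner, 1967). The group of cyclic shifts and its conjugate by $\pi$ are Sylow $m$-subgroups of the automorphism group of one matrix. They are therefore conjugate in that group. After composing $\pi$ with an automorphism, it normalizes the shifts, so it has the form $j\mapsto tj+b$. The two supports then differ by multiplication by a unit.

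Each equivalence class thus accounts for at most $M$ supports. Since $M/n\ge2$, the number of classes for large $n$ is at least
$$\frac{(M/n)^{n/C^2}}{M}\ \ge\ \frac{2^{\,n/C^2-1}}{n}.$$
Enlarging $d_0,m_0$ and decreasing $c$ proves (b). ∎

## D. Valleys for Generic Teachers

**Proof of Theorem 4.2.** Let $\Pi$ be the countable set of poles of $\sigma'$. Consider irreducible networks $f_0=\sum_{j=1}^ka_j\varphi_{w_j}\in\mathcal T_U$ such that
$$yw_i\ne y'w_j\qquad\text{for all }i\ne j\text{ and }y,y'\in\Pi.\tag{9}$$
They are dense in $\mathcal T_U$. Fix one, allowing $k=0$. Choose $u_0\in U\setminus\{0,\pm w_1,\dots,\pm w_k\}$, and write $\psi=\psi_1$.

Let $\chi_1,\dots,\chi_N$ be the following functions of $x\in U$, where $x_l$ are coordinates on $U$ and $l\le l'$:

- for each $j$, the functions $\sigma,\ x_l\sigma',\ x_lx_{l'}\sigma'',\ \sigma''$, with $\sigma$ and its derivatives evaluated at $w_j\cdot x$;
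- the functions $\psi,\ x_l\psi',\ \psi'',\ x_lx_{l'}\psi'',\ x_l\psi''',\ \psi''''$, with $\psi$ and its derivatives evaluated at $u_0\cdot x$.

Up to constant factors, the second group consists of the derivatives of order at most two of $\psi_s(u\cdot x)$ in $(u,s)$, taken at $(u_0,1)$.

*Step 1: the $\chi_i$ are linearly independent.* In a vanishing combination, the terms belonging to $w_j$ have the form
$$p_2(x)\sigma''(w_j\cdot x)+p_1(x)\sigma'(w_j\cdot x)+p_0\,\sigma(w_j\cdot x),$$
where $p_2,p_1$ are polynomials and $p_0$ is constant.

Restrict the identity to a line $x=t\xi$. By (9), for $\xi$ outside countably many hyperplanes, the sets $\Pi/(w_j\cdot\xi)$ are pairwise disjoint. Continue the identity analytically in $t$. Near a point of the $j$-th set, all other terms are holomorphic; here we use that $\psi$ is entire.

At a pole of $\sigma'$, the function $\sigma''$ grows strictly faster than $\sigma'$. In turn, $\sigma'$ grows strictly faster than $\sigma$, which is itself unbounded. So $p_2(t\xi)$ has infinitely many zeros and vanishes identically. The same reasoning then gives $p_1(t\xi)=0$ and $p_0=0$. As $\xi$ is generic, all coefficients in the first group vanish.

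For the second group, use $y=u_0\cdot x$ as one coordinate and collect monomials in the others. This gives separate relations within the families
$$\{\psi,\ y\psi',\ \psi'',\ y^2\psi'',\ y\psi''',\ \psi''''\},\qquad\{\psi',\ y\psi'',\ \psi'''\},\qquad\{\psi''\}.$$
These relations are trivial by Lemma 2.2(b).

*Step 2: the map $q\mapsto(\langle q,\chi_i\rangle)_{i\le N}$ sends $\mathcal T_U$ onto $\mathbb R^N$.* Otherwise, some nontrivial combination $\chi$ is orthogonal to every $\varphi_w$ with $w\in U$. Differentiating at $w=0$ shows that $\chi$ is orthogonal to all homogeneous polynomials on $U$ of each degree $n$ with $\sigma^{(n)}(0)\ne0$.

The even part of $\chi$ is obtained by applying the same operations to the even part of $\sigma$, and likewise for the odd parts. Let $\tilde\chi$ be one of the two parts of $\chi$. There are two cases.

Suppose that almost all Taylor coefficients of $\sigma$ of this parity are nonzero. For large $n$, the function $|x|^{2n}\tilde\chi$ is then orthogonal to all polynomials. Polynomials are dense in Gaussian $L^2$, so $\tilde\chi=0$.

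Otherwise, this part of $\sigma$ is $c$ or $cy$. Then $\tilde\chi$ is $c$ times a constant or a linear form, respectively. If $c\neq0$, it is orthogonal to itself. In either event $\tilde\chi=0$.

Thus $\chi=0$, contradicting Step 1. Since the images of single neurons span $\mathbb R^N$, every vector is attained by a network of width at most $N$.

*Step 3: density.* For $q\in\mathcal T_U$, put $\gamma(w)=\langle\Phi-q,\varphi_w\rangle$. This function is invariant under $O(U^\perp)$. Write $w=u+v$ with $u\in U$ and $v\in U^\perp$. Then $\gamma$ depends only on $(u,s)$, where $s=|v|^2$, and
$$\langle q,\varphi_w\rangle=\langle q,\psi_s(u\cdot x)\rangle .$$

At $w_j$, invariance makes the gradient along $U^\perp$ and the mixed second derivatives vanish. It also makes the Hessian on $U^\perp$ a multiple of the identity. The network $q$ contributes $-\langle q,\sigma''(w_j\cdot x)\rangle$ to that multiple.

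By Step 2 we can therefore choose $q$ with the following properties:

- As a function of $(u,s)$, $\gamma$ has value $0$, gradient $0$ and Hessian $I$ at $(u_0,1)$.
- As a function of $w$, $\gamma$ has value $0$, gradient $0$ and Hessian $\operatorname{sign}(a_j)I$ at each $w_j$.

For any $\varepsilon>0$, set
$$f^*=f_0+\varepsilon q,\qquad f_\infty=f_0+\varepsilon\Phi .$$
Then $g_{f_\infty}=\varepsilon\gamma$, so Corollary 3.2 applies. Letting $\varepsilon\to0$ proves density.

*Step 4: openness.* Keep the set $B$ and the cone $\mathcal C$ obtained in Step 3. Both are invariant under $O(U^\perp)$. Let $\tilde f^*\in\mathcal T_U$ be close to $f^*$, and let $\tilde f_\infty$ be its projection on $\mathcal C$.

Condition (i) does not involve the teacher. Projection is $1$-Lipschitz, so (ii) persists, and $\tilde f_\infty$ stays outside the closed subspace of functions of $x_U$. The projection is unique, so $\tilde f_\infty$ is invariant. Lemma 2.1(b) now gives (iii). This proves (a).

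*Step 5: small teachers.* Take $\dim U=1$ and $f_0=0$. Then $N=6$, which proves (b).

For (c), pad this teacher to width $r$ with zero output weights, and perturb all its parameters slightly. Let $U'$ be a subspace of dimension $r+1$ that contains $U$ and the perturbed weights. Then $\dim U'^\perp\ge2$, and the new projection is invariant under $O(U'^\perp)$.

By (4), $\Phi$ has positive distance from the functions of $x_{U'}$. By rotation invariance, this distance does not depend on the choice of $U'$. The argument of Step 4 thus applies with $U'$ in place of $U$, uniformly over small perturbations. ∎

## E. The Exceptional Activations

**Proof of Theorem 4.3.** (a) Let $P$ be the projection on the orthogonal complement of the teacher's span. Let $\mathcal L=Px\cdot\nabla-\operatorname{tr}(P\nabla^2)$. With $\sigma$ and its derivatives evaluated at $w\cdot x$,
$$\mathcal L\varphi_w=(Pw\cdot x)\sigma'-|Pw|^2\big(A\sigma+B\,(w\cdot x)\sigma'\big).$$
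This is a linear combination of $\varphi_w$ and its first derivatives in $w$. At a critical point, (1) therefore gives $\langle f-f^*,\mathcal Lf\rangle=0$.

Since $P\nabla f^*=0$, Gaussian integration by parts turns this identity into $\mathbb E|P\nabla f|^2=0$. Hence
$$\sum_ia_i\,Pw_i\;\sigma'(w_i\cdot x)=0 .$$
At an irreducible point, Lemma 2.1(a) applied to $\sigma'$ gives $Pw_i=0$ for all $i$.

(b) Take a critical point of positive loss. Merge weights that agree up to sign, and delete neurons whose incoming or outgoing weight is zero. The function $f$ is unchanged. Each remaining neuron comes from a group containing a nonzero output weight, so the reduced point is critical by (1).

Let $k\ge1$ be its width. By (a) and oddness, we may write all student and teacher weights as positive multiples of one unit vector $\xi$.

Put $u(\alpha)=\sqrt2\,\alpha/\sqrt{1+2\alpha^2}$, a diffeomorphism from $(0,\infty)$ to $(0,1)$. The formula of Williams (1997) states that
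$$\langle\varphi_{\alpha\xi},\varphi_{\beta\xi}\rangle=\tfrac2\pi\arcsin\big(u(\alpha)u(\beta)\big).$$
The nonzero function $f-f^*$ has $n\le k+r^*$ distinct neurons, with coefficients $c_l$ and parameters $u_l\in(0,1)$. Therefore
$$g_f(\alpha\xi)=\sum_{j\ge0}b_j\Big(\sum_{l=1}^nc_lu_l^{2j+1}\Big)u(\alpha)^{2j+1},\qquad b_j>0 .$$

We use two classical facts (Pólya and Szegő, 1976). First, a nonzero real exponential sum with $n$ terms has at most $n-1$ real zeros. So the coefficients above are not all zero and change sign at most $n-1$ times. Second, the number of positive zeros of a power series inside its interval of convergence, counted with multiplicity, is at most the number of sign changes of its coefficients.

Each student neuron gives a double zero. Hence $2k\le k+r^*-1$, that is, $k<r^*$.

Finally, a spurious valley at width $m\ge r^*$ would contain a local minimum of positive loss. We have just shown that this point is reducible. For odd $\sigma$, a reducible point lies on a full line of constant loss. This contradicts the boundedness of the valley. ∎

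## F. Valleys for Arbitrary Teachers

**Proof of Theorem 5.1.** Choose orthonormal coordinates $x=(t,y,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ such that $F(t)=f^*(t,0,0)$ is not constant. This is possible because $f^*$ is odd and nonzero. As $t\to+\infty$, $F(t)$ converges exponentially fast to a limit $F_\infty$.

Let $U$ be the $(t,y)$-plane and let $u_0=(0,1,0)$. The spherical average has the form $\Phi(x)=\Psi(y,z)$, where $z=|\xi|^2$ and $\Psi$ is analytic. For each $z$, we have $\Psi_y>0$, and $\Psi(\cdot,z)$ has the same range as $\sigma$.

Fix $a>\sup|F|/\sup\sigma$ and put
$$R(t,y,z)=a\Psi(y,z)-F(t).$$
The zero set $\Sigma$ of $R$ in $\{z>0\}$ is a graph $y=Y(F(t),z)$ with $Y$ analytic. The function $R$ changes sign across $\Sigma$.

For $w=(\beta,\alpha,v)$ and $s=|v|^2$, the average of $\sigma(w\cdot x)$ over rotations of $\xi$ is $\Psi(\beta t+\alpha y,sz)$. Its derivatives of order at most two in $(\beta,\alpha,s)$ at $(0,1,1)$ form a vector $J(t,y,z)\in\mathbb R^{10}$. The entries fall into three groups:
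$$\Psi,\ y\Psi_y,\ z\Psi_z,\ y^2\Psi_{yy},\ yz\Psi_{yz},\ z^2\Psi_{zz};$$
$$t\Psi_y,\ ty\Psi_{yy},\ tz\Psi_{yz};\qquad t^2\Psi_{yy}.$$

*Step 1: the values of $J$ on $\Sigma$ span $\mathbb R^{10}$.* A linear relation on $\Sigma$ has the form
$$c_0(y,z)+t\,c_1(y,z)+t^2c_2(y,z)=0,$$
where $c_i$ comes from the corresponding group. Fix $z>0$ and put $C_i(h)=c_i(Y(h,z),z)$. These functions are analytic near $h=F_\infty$.

Suppose that they do not all vanish identically near $F_\infty$, and let $n$ be their least order of vanishing there. Divide $\sum_it^iC_i(F(t))=0$ by $(F(t)-F_\infty)^n$, which is nonzero outside a discrete set. The result says that a nonzero polynomial in $t$ is $O(t^2|F(t)-F_\infty|)$ as $t\to+\infty$. This is impossible, because the bound tends to zero. So each $c_i$ vanishes on an open set, and hence everywhere.

It remains to check independence within each group. The Taylor coefficient of $y^iz^j$ in $\Psi$ is a positive multiple of $\sigma^{(i+2j)}(0)$. The operations in the first group multiply this coefficient by
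$$1,\quad i,\quad j,\quad i(i-1),\quad ij,\quad j(j-1).$$
After multiplication by $y/t$, those in the second group multiply it by $i$, $i(i-1)$ and $ij$. After multiplication by $y^2/t^2$, the last multiplies it by $i(i-1)$.

A nontrivial relation within a group would thus give a nonzero polynomial of degree at most two that vanishes at all nonnegative integer points of infinitely many lines $i+2j=k$. For large $k$, such a line contains at least three of these points. The polynomial would then vanish on infinitely many whole lines, which is impossible.

*Step 2: a signed density.* Consider smooth functions $\kappa$ on $\mathbb R^d$ that are invariant under $O(U^\perp)$, have compact support in $\{R\ne0,\ z>0\}$, and satisfy $\kappa R\ge0$. The vectors $\int\kappa J\,dx$ form a convex cone.

Since $R$ changes sign across $\Sigma$, the closure of this cone contains $\pm J(p)$ for every $p\in\Sigma$. By Step 1 the cone is dense in $\mathbb R^{10}$. Being convex, it is all of $\mathbb R^{10}$.

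We can therefore choose $\kappa$ so that
$$\gamma(w)=\int\kappa(x)\,\sigma(w\cdot x)\,dx,$$
viewed as a function of $(\beta,\alpha,s)$, has value $0$, gradient $0$ and Hessian $I$ at $(0,1,1)$. Then $\gamma$ vanishes on $\mathcal O$ and is positive at all other nearby points.

*Step 3: the input density.* Let $D(t,y,\xi)=(t,\delta y,\delta\xi)$. As $\delta\to0$, the teacher $f^*\circ D$ converges to $F$ uniformly on the support of $\kappa$. Fix $\delta>0$ so small that $R_\delta=a\Phi-f^*\circ D$ has the same strict sign as $R$ on that support.

Then $\kappa/R_\delta$, extended by zero, is smooth, nonnegative, compactly supported and not identically zero. Normalize it to a probability density $\rho$.

For the teacher $f^*\circ D$ and the input density $\rho$, the function $g_{a\Phi}$ is a positive multiple of $\gamma$. Corollary 3.2 with $k=0$ shows that $(f^*\circ D,\rho)$ has persistent valleys.

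Let $\mu$ be the image of $\rho$ under $D$. The invertible substitution $w_i\mapsto Dw_i$ identifies the loss of $(f^*,\mu)$ with that of $(f^*\circ D,\rho)$, and it preserves irreducibility. Hence $(f^*,\mu)$ has persistent valleys. ∎
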